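# Finding an Under-Sampled Arm in Stochastic Bandits: Exact Tracking without the Optimal Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

An arm is under-sampled if its share of the samples is at most the share prescribed by the optimal allocation for the current estimates. This paper asks whether such an arm can always be found without computing that allocation. We show that it can for every identification problem defined by comparisons between pairs of means, using a number of two-arm computations that depends only on the number of arms $K$. Once the stopping statistic is known, $K-1$ computations suffice for best arm identification and for ranking. For top-$m$ identification in exponential families, $O(K^2)$ suffice. The computation we use is the inverse of the transportation cost. Evaluating the cost itself is not enough: for general divergences, no bounded number of look-ahead evaluations always finds an under-sampled arm, even with three arms. The resulting top-two algorithm is deterministic and asymptotically optimal.

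## 1 Introduction

We study fixed-confidence identification in stochastic bandits, with best arm identification (BAI) as the main example. Mukherjee and Tajer [1] build their transportation cost balancing (TCB) algorithm on an appealing principle: a learner does not need the optimal allocation, only the name of one under-sampled arm in each round. They observe that the two arms with the smallest transportation cost cannot both be over-sampled. They then choose between these two by evaluating the costs at a perturbed, or *look-ahead*, allocation.

That test can choose wrongly. Bandyopadhyay, Juneja, and Agrawal [5, Appendix D.2] found a missing optimality condition in [1] and reported numerical evidence that TCB is sub-optimal. In Section 5 we give a state at which TCB selects an over-sampled arm for every look-ahead step. To our knowledge, the question behind the principle has not been examined: **is naming an under-sampled arm really easier than computing the optimal allocation?**

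**Tracking versus Top-two Sampling.** Track-and-stop [2] finds an under-sampled arm by solving for the allocation, using nested iterations whose length grows with the required precision. Game-based and Frank–Wolfe methods [9, 10] approach the allocation gradually. Top-two methods [3, 4] are cheap, but a fixed leader probability $\beta$ makes them only $\beta$-optimal. Adaptive choices remove this gap. The anchored top-two rule (AT2) [5], which is related to [6], is optimal for BAI in exponential families. Information-directed selection [7, 8] is optimal for Gaussian BAI and some related problems. Both are justified by their long-run behavior, and both can select over-sampled arms.

**Best Arm versus Top-$m$.** For BAI, the optimal allocation reduces to one scalar equation [2, Theorem 5]. For the best $m$ arms, the binding comparisons are not known in advance. You et al. [7] show that the usual balance conditions are then insufficient, and that the complete conditions split into combinatorially many cases. Qin and You [8] identify this as the obstacle to extending [5, 6].

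**Contributions.** We answer the question affirmatively and without any tolerance parameter.

1. For every pairwise problem with continuous divergences, an under-sampled arm can be found with a number of two-arm computations bounded in terms of $K$ alone (Theorem 2).
2. When the comparisons form a tree, $K-1$ computations beyond the stopping statistic suffice (Theorem 3). For BAI, this is the number that TCB spends on its look-ahead.
3. For top-$m$ identification in any single-parameter exponential family (SPEF), $O(K^2)$ suffice (Theorem 4).
4. For general divergences, no bounded number of look-aheads suffices, however they are chosen (Theorem 5).

Asymptotic optimality follows by a short argument (Theorem 6). It covers top-$m$ identification, ranking, and BAI with bounded non-parametric rewards, which the optimality proofs in [4, 5, 7, 8] do not.

**Methodology: Transportation Cost Completion (TCC).** We fix the sample size of one arm and ask how many samples a neighboring arm needs to complete their comparison. Propagating these requirements reveals on which side of its optimal value the fixed sample size lies.

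For BAI in an SPEF, this amounts to evaluating the function of [2, Theorem 5] once, at a point supplied by the stopping statistic. The general constructions borrow classical ideas: parametric search [11], propagation through two-variable constraints [12], recursion on a deleted or tight constraint [13], and the north-west corner rule [14]. The lower bound uses a resisting oracle [15].

## 2 Stochastic Model and Assumption

**Stochastic Model.** Arm $k\in[K]$ has distribution $\mathbb P_k$ and mean $\mu_k$. Following [1], let $d_{\sf U}(\mathbb P,x)$ and $d_{\sf L}(\mathbb P,x)$ be the least KL divergence from $\mathbb P$ to a distribution in the model with mean at most $x$ and at least $x$, respectively. The *profile* of arm $k$ is
$$d_k(x)\triangleq d_{\sf U}(\mathbb P_k,x)+d_{\sf L}(\mathbb P_k,x).$$

**Assumption 1.** Each $d_k$ is finite and continuous on an interval containing all the means, and vanishes only at $\mu_k$.

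Theorems 2, 3, and 5 concern arbitrary non-negative profiles with this property.

**Pairwise Problems.** Each possible answer has a directed graph $E$ on $[K]$ without isolated vertices. The answer is correct when $\mu_i>\mu_j$ for all $(i,j)\in E$. At most one answer is correct for any vector of means, and the true instance has a correct answer. The graph is a star for BAI, a path for ranking, and complete bipartite for top-$m$ identification. We ignore directions when they are irrelevant.

**Sequential Decisions.** In round $t$ the learner samples arm $A_t$, and $T_t(k)$ counts the samples of arm $k$ up to time $t$. An algorithm is $\delta$-PAC if it stops with a wrong answer with probability at most $\delta$. The statistical guarantees cover two settings.

- **(S)** Any pairwise problem in a common SPEF. The means lie in a known compact interval $\Theta$ inside the open range of means. They are estimated by sample means projected on $\Theta$.
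- **(B)** BAI with arbitrary distributions on $[0,1]$ whose means lie in $(0,1)$. The estimates are the empirical distributions.

## 3 Transportation Cost Completion Algorithm

**Problem Complexity.** For an edge $\{k,l\}$, let $I_{kl}$ be the closed interval between the two means. The transportation cost is
$$C_{kl}(u,v)\triangleq\min_{x\in I_{kl}}\{u\,d_k(x)+v\,d_l(x)\}.$$
It is homogeneous, concave, and non-decreasing. Define $\Gamma(w)\triangleq\min_{\{k,l\}\in E}C_{kl}(w_k,w_l)$. Let $\Gamma^\star$ be its maximum over the probability simplex, and let $w^\star$ denote a maximizer.

A *plan* is a vector $n\ge0$ with $\Gamma(n)\ge1$. It is optimal if it minimizes $\sum_k n_k$. By homogeneity, the optimal plans are exactly the vectors $n^\star=w^\star/\Gamma^\star$. An edge is *satisfied* if its cost is at least one, and *tight* if its cost equals one.

**Completion.** A value $z>0$ at arm $k$ is *blocked* on $\{k,l\}$ if $z\,d_k(\mu_l)\le1$. If it is not blocked, define
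$$\phi_{kl}(z)\triangleq\max_{x\in I_{kl}\setminus\{\mu_l\}}\frac{1-z\,d_k(x)}{d_l(x)},\qquad s_{kl}(z)\triangleq\frac{d_k(x)}{d_l(x)}\ \text{ at a maximizer }x.$$
The maximum exists and is positive, because the ratio is positive at $\mu_k$ and tends to $-\infty$ at $\mu_l$.

A *two-arm evaluation* computes one cost or one completion, with the optimizer and the two profile values there, or reports blocking. Either kind is a one-dimensional problem, and we count its solution as exact.

**Lemma 1.** *Suppose $C_{kl}(u,v)\ge1$. If $z$ is blocked on $\{k,l\}$, then $u\ge z$. Otherwise, $C_{kl}(z,\phi_{kl}(z))=1$ and*
$$v\ge\phi_{kl}(z)-s_{kl}(z)(u-z).\tag{1}$$

*Proof.* Taking $x=\mu_l$ gives $u\,d_k(\mu_l)\ge1$, which proves the first claim. Next, $z\,d_k+\phi_{kl}(z)d_l\ge1$ on $I_{kl}$, with equality at the maximizer $x$. Subtracting this equality from $u\,d_k(x)+v\,d_l(x)\ge1$ gives (1). ∎

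**Selecting an Under-sampled Arm.** A *threshold test* takes an arm $r$ and a value $z>0$ and returns a sign. It may return $+$ only if some optimal plan has $n_r^\star\ge z$, and $-$ only if some optimal plan has $n_r^\star\le z$.

Let $T$ be a vector of positive counts with sum $t$, and put $\Lambda\triangleq\Gamma(T)$. Let $(i,j)$ be an edge attaining this minimum, with $\mu_i>\mu_j$, and put $z\triangleq T(i)/\Lambda$. Select
$$A\triangleq\begin{cases}i,&\text{if $z$ is blocked on $\{i,j\}$ or the test at $(i,z)$ returns }+,\\ j,&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 2.** *For some optimal plan $n^\star=w^\star/\Gamma^\star$,*
$$T(A)\le\Lambda\,n^\star_A\le t\,w^\star_A.\tag{3}$$

*Proof.* The second inequality holds because $\Lambda\le t\Gamma^\star$. If $A=i$, the first follows from Lemma 1 or from the test.

If $A=j$, take an optimal plan with $n_i^\star\le z$, and let $x$ attain $C_{ij}(z,T(j)/\Lambda)=1$. Since $z$ is not blocked, $x\ne\mu_j$, and so $d_j(x)>0$. The inequality
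$$n_i^\star d_i(x)+n_j^\star d_j(x)\ge1=z\,d_i(x)+\frac{T(j)}{\Lambda}d_j(x)$$
now gives $n_j^\star\ge T(j)/\Lambda$. ∎

The first inequality in (3) is stronger than under-sampling. The selected arm has no more samples than an optimal plan would use to obtain the evidence $\Lambda$ already collected.

**Stopping Rule.** Let $\Lambda_t$ be $\Gamma(T_t)$, computed with the estimated profiles and the answer that is correct for the estimated means. Set $\Lambda_t=0$ if there is no such answer or if some arm is unsampled. We stop at $\tau\triangleq\inf\{t:\Lambda_t>\beta_t(\delta)\}$.

> **Algorithm 1: TCC.** While $\Lambda_t\le\beta_t(\delta)$:
>
> 1. Sample a least-sampled arm if $\min_kT_t(k)\le\sqrt{t/K}$, if $\Lambda_t=0$, or if the estimated profiles violate Assumption 1.
> 2. Otherwise, sample the arm given by (2) for the estimated instance.
>
> On stopping, output the estimated answer.

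## 4 Performance Guarantees

We first fix the threshold, which requires only standard arguments.

**Theorem 1 ($\delta$-PAC).** *In (S), let $\beta_t(\delta)$ be the positive solution of $(1+\beta)e^{-\beta}=\delta/(K^2t^3)$. In (B), let $\beta_t(\delta)=\log\frac{K-1}{\delta}+2\log(1+t/2)+2$. Then TCC is $\delta$-PAC.*

*Proof.* Case (B) is [4, Lemma 2]. For (S), see Appendix A. ∎

Our main results construct the threshold test.

**Theorem 2 (Every pairwise problem).** *Under Assumption 1, every graph admits a threshold test using $K^{O(K)}$ two-arm evaluations and arithmetic operations.*

*Proof.* See Appendix B. ∎

The bound is independent of the gaps, the counts, and the distance between $z$ and $n_r^\star$. Neither smoothness nor uniqueness of the optimum is needed. The classical problems admit much faster tests.

**Theorem 3 (Trees).** *Suppose Assumption 1 holds and $E$ is a tree, rooted at $r$. Set $g_k(z)\triangleq-\infty$ if $z$ is blocked on an edge from $k$ to a child. Otherwise, set*
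$$g_k(z)\triangleq1-\sum_{l\text{ child of }k}s_{kl}(z)\,\big[g_l(\phi_{kl}(z))\big]^+.$$
*Returning $+$ exactly when $g_r(z)\le0$ is a threshold test. It uses at most $K-1$ evaluations.*

*Proof.* See Appendix B. ∎

For unit-variance Gaussian arms with gap $\Delta$, we have $\phi(z)=(\Delta^2/2-1/z)^{-1}$ and $s(z)=(\phi(z)/z)^2$. In Gaussian BAI with leader $1$, rule (2) therefore samples the leader if
$$\sum_{j\ne1}\left(\frac{T(1)(\mu_1-\mu_j)^2}{2\Lambda}-1\right)^{-2}\ge1,\tag{4}$$
and samples its closest challenger otherwise. In other SPEFs, a completion generally requires a scalar root, so a round of TCC costs more than a round of AT2.

**Theorem 4 (Top-$m$).** *For top-$m$ identification in a common SPEF, there is a threshold test at any of the top $m$ arms using $O(K^2)$ two-arm evaluations and arithmetic operations. Ties within either group are allowed.*

*Proof.* See Appendix C. ∎

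For Gaussian arms, all three tests use only rational operations and comparisons. No such procedure can compute $w^\star$ itself, since the means $(1,0,0)$ give $w_1^\star=\sqrt2-1$. The next result shows that look-aheads cannot replace completions.

**Theorem 5 (Look-aheads are insufficient).** *Fix $q\in\mathbb N$. Consider a deterministic rule that knows the means and counts, and accesses the profiles only through $q$ cost evaluations at adaptively chosen positive arguments. There are three-armed BAI profiles satisfying Assumption 1, with a unique $w^\star$, and counts $T$ at which the rule selects an arm $A$ with $T(A)>t\,w_A^\star$.*

*Proof.* See Appendix D. ∎

This is a statement about access to the profiles. It does not apply to rules that exploit a formula for a particular family, as (4) does. Finally, (3) controls the allocation and the stopping time directly.

**Theorem 6 (Sampling proportions and sample complexity).** *In (S) and (B), $\mathbb E[\tau]<\infty$ and*
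$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\le\frac1{\Gamma^\star}.$$
*If TCC runs without stopping, then for every $\epsilon>0$ there is a random time with finite mean after which $\|T_t/t-w^\star\|_\infty\le\epsilon$.*

*Proof.* See Appendix E. ∎

For BAI, top-$m$ identification, and ranking, $1/\Gamma^\star$ is the constant in the information-theoretic lower bound [2, 4, 7, 17].

## 5 Numerical Examples

The following states can be checked by hand. Take three unit-variance Gaussian arms with best arm $1$, $(\mu_1-\mu_2)^2/2=9/20$, and $(\mu_1-\mu_3)^2/2=8/15$. Then $\phi_{12}(5)=4$, $\phi_{13}(5)=3$, and $g_1(5)=1-\frac{16}{25}-\frac9{25}=0$. Hence $w^\star=(5,4,3)/12$. Arm 3 is the closest challenger in both rows below, and over-sampled selections are in bold.

| $T$ | $t\,w^\star$ | Left side of (4) | TCB | AT2 | TCC |
|---|---|---|---|---|---|
| $(48,42,31)$ | $(50.42,40.33,30.25)$ | $1.17$ | **3** | 1 | 1 |
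| $(501,409,290)$ | $(500,400,300)$ | $0.93$ | 3 | **1** | 3 |

TCB samples the leader if the least cost increases along the direction $(1,-\frac12,-\frac12)$. In both rows $(T(3)/T(1))^2<\frac12$, so $C_{13}$ has a negative derivative in that direction. By concavity, every look-ahead step lowers the least cost. AT2 samples the leader when $T(2)^2+T(3)^2>T(1)^2$, which holds in both rows. The same selections occur at every multiple of these states.

## 6 Conclusions

An under-sampled arm can be identified exactly in every pairwise problem, and efficiently for BAI, ranking, and top-$m$ identification. The principle of [1] is therefore realizable, with completions in place of look-aheads. The bound for general graphs is exponential, and we do not know whether it can be made polynomial.

## Appendix A: Proof of Theorem 1

Suppose the algorithm stops at time $t$ with a wrong answer. Then some edge $(i,j)$ of that answer has $\mu_i\le\mu_j$. Write $\mathbb P_{t,k}$ for the estimates. Monotonicity of $d_{\sf U}$ and $d_{\sf L}$ gives
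$$\beta_t(\delta)<T_t(i)\,d_{\sf U}(\mathbb P_{t,i},\mu_i)+T_t(j)\,d_{\sf L}(\mathbb P_{t,j},\mu_j).$$
For fixed sample sizes $a,b$, the two terms are independent. By Chernoff's bound, each exceeds $y$ with probability at most $e^{-y}$, and projection on $\Theta$ only decreases them. Their sum therefore exceeds $\beta$ with probability at most $(1+\beta)e^{-\beta}$. Since $\beta_t\ge\beta_{a+b}$, a union bound over arms and sample sizes bounds the error probability by $\delta\sum_{a,b\ge1}(a+b)^{-3}<\delta$. ∎

## Appendix B: Proofs of Theorems 2 and 3

If $z$ is blocked on an edge at $r$, Lemma 1 allows us to return $+$. Otherwise, let $F(u)$ be the least total of a plan with $n_r=u$. All such minima are attained when finite, and we set them to $+\infty$ when infeasible.

It suffices to find $g$ such that $F(u)\ge F(z)+g(u-z)$ for all $u\ge0$. If $g\le0$, no value below $z$ improves on $z$, and we return $+$. If $g>0$, no value above $z$ does, and we return $-$. We compute such a subgradient without computing $F(z)$.

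### B.1 General graphs

Let $H\subseteq E$. Let $P$ be a set of *pinned* arms with positive values $z\in\mathbb R^P$. Define
$$F_H(z)\triangleq\min\Big\{\sum_kn_k:\ n\ge0,\ n_P=z,\ \text{every edge of $H$ is satisfied}\Big\}.$$
Call $(H,z)$ *admissible* if every edge of $H$ inside $P$ is satisfied and no pinned value is blocked on an edge of $H$ leaving $P$. In that case $F_H(z)<\infty$, because the unpinned coordinates can be taken large. For admissible inputs, define $\mathsf{Slope}(H,z)\in\mathbb R^P$ as follows.

1. If no edge of $H$ leaves $P$, return the all-ones vector.
2. Otherwise, choose $e=\{k,l\}\in H$ with $k\in P$ and $l\notin P$. Compute $v=\phi_{kl}(z_k)$ and $s=s_{kl}(z_k)$. Write $(z,v)$ for the vector that also pins $l$ at $v$.
3. If $(H-e,(z,v))$ is admissible, compute $(g,\gamma)=\mathsf{Slope}(H-e,(z,v))$, where $\gamma$ is the coordinate of $l$. If moreover $\gamma\ge0$, return $g-\gamma s\,\mathbf e_k$, where $\mathbf e_k$ is the $k$th unit vector.
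4. In every remaining case, return $\mathsf{Slope}(H-e,z)$.

We prove by induction on $|H|$ that the output is a subgradient of $F_H$ at $z$.

*Return at step 1.* Wherever it is finite, $F_H(z')$ equals $\sum_{k\in P}z'_k$ plus a constant.

*Return at step 3.* Let $n$ satisfy $H$, with $n_P=z'$. By the induction hypothesis, (1), and $\gamma\ge0$,
$$\begin{aligned}\sum_kn_k&\ge F_{H-e}(z,v)+g\cdot(z'-z)+\gamma(n_l-v)\\&\ge F_{H-e}(z,v)+(g-\gamma s\,\mathbf e_k)\cdot(z'-z).\end{aligned}$$
Also $F_{H-e}(z,v)\ge F_H(z)$, because the values $(z_k,v)$ satisfy $e$.

*Return at step 4.* The pair $(H-e,z)$ is admissible. Let $n$ attain $F_{H-e}(z)$. There are three ways to reach this step, and each implies $n_l\ge v$.

- If $(z,v)$ violates another edge from $l$ to $P$, then $n_l>v$ by monotonicity of its cost.
- If $v$ is blocked on an edge from $l$ to an unpinned arm, then $n_l\ge v$ by Lemma 1.
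- If $\gamma<0$, then $F_{H-e}(z,v')>F_{H-e}(z,v)$ for all $v'<v$, so $n_l\ge v$ by optimality.

Thus $n$ satisfies $e$, and $F_H(z)=F_{H-e}(z)$. Since $F_H\ge F_{H-e}$ everywhere, a subgradient of $F_{H-e}$ at $z$ is also one of $F_H$.

We run the procedure with $H=E$ and $P=\{r\}$. Each recursive call deletes an edge, and at most $K-1$ calls along any branch pin an arm. The number of calls is therefore at most $\sum_{p=1}^{K}\binom{|E|+1}{p}\le(|E|+2)^K$. Each call uses at most $K$ evaluations. ∎

### B.2 Trees

Let $F_k(u)$ be the least total over the subtree of $k$, subject to its edges and to $n_k=u$. Let $V_k(v)\triangleq\inf_{u\ge v}F_k(u)$, which is finite. We prove two statements by induction from the leaves.

(a) If $g_k(z)$ is finite, it is a subgradient of $F_k$ at $z$.

(b) In all cases, $[g_k(z)]^+$ is a subgradient of $V_k$ at $z$.

For (a), Lemma 1 gives
$$F_k(u)\ge u+\sum_{l\text{ child of }k}V_l\big(\phi_{kl}(z)-s_{kl}(z)(u-z)\big),$$
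with equality at $u=z$. Applying (b) to the children proves (a).

For (b), suppose first that $g_k(z)\ge0$. By (a), $V_k(z)=F_k(z)$, and $F_k(u)\ge F_k(z)+g_k(z)(v-z)$ for all $u\ge v$, as required. Otherwise, $F_k(u)\ge F_k(z)$ for all $u<z$. This follows from (a) if $g_k(z)$ is finite, and from Lemma 1 if $z$ is blocked. Hence $z$ minimizes $V_k$, and zero is a subgradient.

Statement (a) at the root proves Theorem 3. Each edge is evaluated at most once. ∎

## Appendix C: Proof of Theorem 4

In an SPEF with variance function $V$, the profiles satisfy $d_k'(x)=(x-\mu_k)/V(x)$. For $u,v>0$, the cost $C_{kl}(u,v)$ therefore has the unique minimizer $(u\mu_k+v\mu_l)/(u+v)$. We call it the *contact point*.

**Lemma 3.** *In a common SPEF, the optimal plan is unique for every graph.*

For top-$m$ identification, this is also proved in [7].

*Proof.* Suppose $n,n'$ are optimal and $n_k\ne n_k'$. Their midpoint is optimal, so it has a tight edge $\{k,l\}$, since otherwise coordinate $k$ could be reduced. Let $x$ be the contact point of this edge. The inequality $u\,d_k(x)+v\,d_l(x)\ge1$ holds for both plans and is an equality at their midpoint. It is thus an equality for both, and $x$ is the contact point of both. This determines the ratio of the two coordinates, and tightness determines their scale. Hence $n_k=n_k'$, a contradiction. ∎

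Order the arms so that $\mu_1\ge\dots\ge\mu_m>\mu_{m+1}\ge\dots\ge\mu_K$. Call the first $m$ *upper* and the others *lower*. In this appendix, we set upper profiles to zero above their means and lower profiles to zero below their means. Every cost is then a minimum over the same interval $[\mu_K,\mu_1]$.

### C.1 Staircases

A *staircase* is a sequence of edges $e_1,\dots,e_p$ in which each step increases one of the two arm indices by one. Given positive values $n_k$ on its arms, write $f_k\triangleq n_kd_k$.

**Lemma 4.** *Suppose every edge of a staircase is tight, with contact points $x_1,\dots,x_p$.*

*(a) If the step from $e_q$ to $e_{q+1}$ replaces $k$ by $k+1$, then $f_k\le f_{k+1}$ for $x\le x_q$, and $f_{k+1}\le f_k$ for $x\ge x_{q+1}$.*

*(b) Every upper–lower pair of arms on the staircase is satisfied.*

*Proof.* Suppose $k,k+1$ are lower arms with distinct means. Put $\rho(y)=(y-\mu_k)^+/(y-\mu_{k+1})$, which is non-decreasing. For $x>\mu_k$,
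$$d_k(x)=\int_{\mu_{k+1}}^x\rho(y)\,d_{k+1}'(y)\,dy<\rho(x)\,d_{k+1}(x).$$
Since $d_k'=\rho\,d_{k+1}'$, the ratio $d_k/d_{k+1}$ has a positive derivative there. Reflection gives the corresponding statement for upper arms. On either side, the ratio takes values in $[0,\infty]$ and is non-decreasing wherever the two profiles are not both zero. It is strictly increasing where both are positive.

The arm shared by $e_q$ and $e_{q+1}$ is tight with both $k$ and $k+1$. Evaluating the two costs at the two contact points gives
$$0<f_k(x_q)\le f_{k+1}(x_q),\qquad0<f_{k+1}(x_{q+1})\le f_k(x_{q+1}).$$
Monotonicity of the ratio yields (a), and also $x_q\le x_{q+1}$. If $\mu_k=\mu_{k+1}$, the same inequalities give $f_k=f_{k+1}$ and $x_q=x_{q+1}$.

For (b), take $x\in[x_q,x_{q+1}]$. By (a), no earlier replacement increases the value at $x$, and no later replacement decreases it. The least value of $f_i(x)+f_j(x)$ over upper–lower pairs is therefore attained by $e_q$ or $e_{q+1}$, so it is at least one. For $x\le x_1$ or $x\ge x_p$, it is attained by $e_1$ or $e_p$, respectively. ∎

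### C.2 Sweeps

Fix an upper arm $r$ and a value $z$. As before, we may assume that $z$ is not blocked on any edge at $r$. A *start* is a pair $(j,\theta)$, where $j$ is lower and $\theta\in[0,1]$.

A sweep begins on the edge $(r,j)$ with $n_r=z$ and $n_j=\phi_{rj}(z)$. A *backward* sweep gives arms $(r,j)$ the budgets $(0,\theta)$. A *forward* sweep gives them $(1,1-\theta)$. On the current edge $(a,b)$, with contact point $x$ and budgets $B_a,B_b$, a sweep proceeds as follows.

1. Give the edge the weight $\pi=\min\{B_a/d_a(x),\,B_b/d_b(x)\}$. Charge $\pi d_a(x)$ and $\pi d_b(x)$ to the two budgets.
2. Retire an arm whose budget is zero. If both budgets are zero, either choice is legal.
3. The retired arm's successor is the adjacent arm on the same side, with larger index in a forward sweep and smaller index in a backward sweep. Stop if there is no successor, or if the remaining arm's value is blocked on the edge to it. Otherwise, the successor enters with budget one and the value that makes the new edge tight.

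The *verdict* is $+$ if the sweep stops because an upper arm has no successor or has a blocked value. It is $-$ if this happens to a lower arm.

An arm $h$ that is tight with $k$ satisfies $n_hd_h(\mu_k)>1$, because the contact point is interior and unique. Blocking can therefore occur only when the successor's mean is closer to $\mu_h$ than $\mu_k$ is. Consequently, only lower values can be blocked going forward, and only upper values going backward.

**Lemma 5.** *If a backward sweep and a forward sweep from the same start have the same verdict, that verdict is a correct output for the threshold test.*

*Proof.* The two sweeps join into a tight staircase. We add their weights on the common starting edge. Let $\ell_k\triangleq\sum_{e\ni k}\pi_ed_k(x_e)$ be the total charge to arm $k$. Each arm's budgets total one, so $\ell_k\le1$.

Suppose both verdicts are $+$. We first arrange that the staircase contains every upper arm $i$, and that
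$$\ell_i=1\quad\text{or}\quad n_i\le n_i^\star.\tag{5}$$
The forward sweep ended by retiring arm $m$. If the backward sweep ended by retiring arm $1$, every upper arm has charge one.

Otherwise, the backward sweep ended on an edge $(a,b)$ with $f_a(y)\le1$, where $y=\mu_{b-1}$. All upper arms after $a$ have charge one. Extend the staircase backward by the tight edges $(a-1,b),\dots,(1,b)$, with zero weights. None of these completions is blocked.

We claim that $f_i(y)\le1$ for all $i\le a$, by downward induction. For $i<a$, let $x$ be the contact point of $(i,b)$. If $y\ge x$, then $f_i(y)\le f_i(x)\le1$. If $y\le x$, then $f_i(y)\le f_{i+1}(y)\le1$ by Lemma 4(a). Thus $n_i$ is blocked on $(i,b-1)$, and Lemma 1 gives $n_i\le n_i^\star$. This establishes (5).

Now define $\xi_i=(n_i-n_i^\star)^+$ for upper arms and $\xi_j=(n_j^\star-n_j)^+$ for lower arms on the staircase. Set $\xi_j=0$ for all other lower arms. Consider the vector
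$$n_i'=n_i^\star+\xi_i,\qquad n_j'=n_j^\star-\xi_j.$$
It is a plan. Indeed, if $\xi_j=0$, then $(n_i',n_j')$ dominates $(n_i^\star,n_j^\star)$. If $\xi_j>0$, it dominates $(n_i,n_j)$, which is satisfied by Lemma 4(b).

On a staircase edge $(i,j)$ with contact point $x$, tightness of $n$ and feasibility of $n^\star$ give
$$(n_i-n_i^\star)\,d_i(x)\le(n_j^\star-n_j)\,d_j(x).$$
Take positive parts, multiply by the edge weight, and sum over the staircase. Using (5), we obtain
$$\sum_{i\le m}\xi_i=\sum_{i\le m}\ell_i\xi_i\le\sum_{j>m}\ell_j\xi_j\le\sum_{j>m}\xi_j.$$
Hence $n'$ is optimal, and Lemma 3 gives $\xi=0$. On the staircase, therefore, all upper values are at most their optimal values and all lower values are at least their optimal values. In particular, $z\le n_r^\star$.

The only property of the initial budgets used here is that they total one for each arm. Reflecting the means and reversing the indices exchanges upper with lower, forward with backward, and $+$ with $-$. If both verdicts are $-$, the same argument thus gives $z\ge n_r^\star$. ∎

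### C.3 Finding two sweeps that agree

Run a backward sweep from $(j,1)$ for every lower arm $j$. If all verdicts are $-$, we are done, because the forward sweep from $(K,1)$ immediately retires arm $K$ and also returns $-$.

Otherwise, let $j$ be the smallest index with verdict $+$. There is then a backward sweep from $(j,0)$ with verdict $-$. To obtain it, retire $j$ first. If $j=m+1$, this ends the sweep with verdict $-$. If $j>m+1$, it produces the initial state for $(j-1,1)$, and we copy the sweep already found there.

Keep $j$ fixed. We now find a single $\theta$ at which backward sweeps with both verdicts exist. Encode a sweep by the word listing the side retired at each step. This word determines the edges, values, stopping step, and verdict, independently of $\theta$. Along a fixed prefix of the word, all budgets are affine in $\theta$. The set of $\theta$ for which that prefix is legal is therefore an interval.

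Maintain a $-$ sweep at a parameter $\theta^-$ and a $+$ sweep at a parameter $\theta^+$. Since the verdicts differ, neither word is a prefix of the other. Their longest common prefix is legal throughout the interval between the two parameters. At the next step, one sweep retires the upper arm and the other retires the lower arm. The affine function
$$\theta\mapsto B_a/d_a(x)-B_b/d_b(x)$$
thus has a zero $\theta_0$ in that interval. At $\theta_0$ both choices are legal, and we complete each choice to a sweep.

If the two new verdicts differ, $\theta_0$ is the required parameter. If both are $+$, replace the stored $+$ sweep by the new sweep that agrees with the stored $-$ sweep at this step. Act symmetrically if both are $-$. The common prefix has grown. Words have length at most $K-1$, so the search ends within $K-1$ iterations.

Finally, run one forward sweep from the resulting start. It agrees with one of the two backward sweeps, and Lemma 5 applies. We have used $O(K)$ sweeps, each with $O(K)$ operations. ∎

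## Appendix D: Proof of Theorem 5

**Profiles.** Let $\mu_1=1$, $\mu_2=\mu_3=0$, and $d_1(x)=1-x$ on $[0,1]$. Let $\varphi:[1,\infty)\to(0,\infty)$ be convex, non-increasing, and piecewise linear with finitely many pieces. Associate with it the challenger profile
$$d(x)=\max_u\frac{1-u(1-x)}{\varphi(u)},$$
where $u$ ranges over $1$ and the breakpoints of $\varphi$. This profile is continuous and vanishes only at zero.

The challenger's edge is satisfied exactly on $R=\{(u,v):u\ge1,\ v\ge\varphi(u)\}$. In one direction, the vertices of $R$ satisfy every inequality $u(1-x)+v\,d(x)\ge1$, and hence so does all of $R$. Conversely, $x=0$ gives $u\ge1$. Each piece of $\varphi$ lies on a line $au+bv=1$ with $0\le a<1$, and $d(1-a)=b$ recovers the corresponding inequality.

A cost evaluation therefore reveals only where a chosen ray meets the boundary of $R$, together with a supporting line there. The answer remains valid if $R$ is later shrunk while retaining that point.

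**Instances.** Let $\psi:[1,3]\to[0,1]$ be convex and piecewise linear, equal to $|u-2|$ near the endpoints, with a unique minimizer $\kappa$. For $0<\epsilon\le1/10$, define
$$\varphi_2(u)=5-(1-2\epsilon)u,\qquad\varphi_3(u)=\epsilon\big(7-2u+\psi(u)\big)$$
on $[1,3]$, and extend both by constants beyond $3$. On $[1,3]$, the least total of a plan with $n_1=u$ is $5+\epsilon(7+\psi(u))$, and it increases afterward. Hence $n^\star=(\kappa,\varphi_2(\kappa),\varphi_3(\kappa))$.

Take $T=(2,\,3+4\epsilon,\,8\epsilon)$, which scales to integer counts when $\epsilon$ is rational. Then
$$t\Gamma^\star\le\frac{5+12\epsilon}{5+7\epsilon}\le1+\epsilon,$$
so an under-sampled arm must satisfy $T(k)\le(1+\epsilon)n_k^\star$. Arm 3 never does, since $n_3^\star\le6\epsilon$. Moreover, for $10\epsilon\le\eta\le1$:

- if $\kappa=2-\eta$, then $(1+\epsilon)n_1^\star<2$, so only arm 2 is under-sampled;
- if $\kappa=2+\eta$, then $T(2)-n_2^\star=(1-2\epsilon)\eta>4\epsilon\ge\epsilon n_2^\star$, so only arm 1 is under-sampled.

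**Adversary.** We maintain a function $\psi$ that equals $y+\sigma|u-2|$ on a window $|u-2|\le h$. All boundary points revealed so far for arm 3 have abscissae outside this window. Initially, $\psi=|u-2|$, $y=0$, $\sigma=1$, and $h=1/2$.

Given a query for arm 3 along the ray $v=\epsilon cu$, put $h'=\sigma h/100$ and
$$\tilde\psi(u)=\max\Big\{\psi(u),\ y+\frac{\sigma h}4+\frac\sigma2|u-2|\Big\}.$$
The functions $\psi$ and $\tilde\psi$ differ only where $|u-2|<h/2$. Suppose the ray meets the two corresponding boundaries at abscissae $u_1,u_2$, both within $h'$ of $2$. Then $c\le6$, and
$$16h'\ge(c+2)(u_2-u_1)=\tilde\psi(u_2)-\psi(u_1)\ge\frac{\sigma h}4-\sigma h'\ge24h',$$
which is impossible. We adopt whichever function has its intersection outside the window of half-width $h'$, and answer accordingly. The invariant persists, with half-width $h'$ and slope $\sigma$ or $\sigma/2$.

After at most $q$ queries, $h\ge h_q$ for a constant $h_q>0$ depending only on $q$. We may therefore fix $\eta=h_q/8$ and a rational $\epsilon\le\eta/10$ in advance. Consider
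$$\psi_\pm(u)=\max\Big\{\psi(u),\ y+\frac{\sigma h}4+\frac\sigma2\big|u-(2\pm\eta)\big|\Big\}.$$
Both functions agree with $\psi$ outside the final window, so both are consistent with every answer. Their unique minimizers are $2\pm\eta$. The rule selects the same arm for both, and that arm is over-sampled in at least one of them. ∎

## Appendix E: Proof of Theorem 6

**Accuracy of the estimates.** If every count is at least $a$ at time $Ka^2$, step 1 of Algorithm 1 makes every count at least $a+1$ within $K$ further rounds. By induction, $T_t(k)\ge\lfloor\sqrt{t/K}\rfloor$.

In (S), $d_{\sf U}$ and $d_{\sf L}$ are uniformly continuous functions of the mean and of $x$ on $\Theta^2$. In (B), the duality formula of [16] states that
$$d_{\sf L}(F,x)=\max_{0\le\lambda\le1}\int\log\Big(1-\lambda\frac{y-x}{1-x}\Big)\,dF(y).$$
For $0<\rho<1$, restricting $\lambda$ to $[0,1-\rho]$ loses at most $-\log(1-\rho)$. The restricted integrands are monotone, with variation at most $-\log(\rho(1-x))$. Hence, for distribution functions $F$ and $G$,
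$$|d_{\sf L}(F,x)-d_{\sf L}(G,x)|\le\log\frac1{1-\rho}+\|F-G\|_\infty\log\frac1{\rho(1-x)}.$$
A reflected bound holds for $d_{\sf U}$. The same truncation proves continuity in $x\in(0,1)$, and Pinsker's inequality then gives Assumption 1.

By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, the last sample size at which an arm's estimate misses a given accuracy has an exponential tail. Together with the lower bound on the counts, this gives the following. For every $\eta>0$, there is a time with finite mean, independent of $\delta$, after which the estimated answer is correct, Assumption 1 holds for the estimates, and the estimated function $\Gamma(\cdot)$ is within $\eta$ of the true one on the simplex.

The maximizer $w^\star$ is unique, by Lemma 3 in (S) and by [4] in (B). By compactness, for every $\epsilon\in(0,1)$ there is thus a time $H$ with finite mean after which all estimated optimal allocations and plans are within $\epsilon$ of $w^\star$ and $n^\star$ in each coordinate.

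**Sampling proportions.** Consider the last sample of arm $k$ up to time $t$. It was taken by time $H$, or by forced exploration, or by rule (2). The outer inequality in (3) gives
$$T_t(k)\le\max\big\{H,\ \sqrt{t/K}+1,\ t(w_k^\star+\epsilon)+1\big\}.$$
For $t\ge H/\epsilon+1/\epsilon^2$, every proportion is at most $w_k^\star+2\epsilon$. The proportions sum to one, so each is also at least $w_k^\star-2K\epsilon$. Rescaling $\epsilon$ proves the convergence claim.

**Sample complexity.** For $s<t\le\tau$, we have $\Lambda_s\le\beta_t(\delta)$. Apply the first inequality in (3) at each arm's last sample and sum over the arms. For every finite $t\le\tau$, this gives
$$t\le KH+\sqrt{Kt}+K+\Big(\frac1{\Gamma^\star}+K\epsilon\Big)\beta_t(\delta).$$
Both thresholds satisfy $\beta_t(\delta)\le(1+\epsilon)\log(1/\delta)+c\log(et)$, with $c$ independent of $t$ and $\delta$. Absorbing the terms that are sublinear in $t$, we obtain
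$$(1-\epsilon)\tau\le KH+c'+(1+\epsilon)\Big(\frac1{\Gamma^\star}+K\epsilon\Big)\log\frac1\delta,$$
with $c'$ independent of $\delta$. Take expectations, divide by $\log(1/\delta)$, and let $\delta\to0$ and then $\epsilon\to0$. ∎
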